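\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Roman{ass}}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}
\newcommand{\R}{\mathbb R}
\newcommand{\Rinf}{\overline{\mathbb R}}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rs}{\widehat\partial}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator*{\argmin}{argmin}

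\title[Limit directions of a block inertial Bregman algorithm]{Limit directions of the block inertial Bregman proximal algorithm with any number of blocks: sharp conditions on step-sizes and block order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonsmooth nonconvex optimization, block Bregman methods, inertia, Thom's gradient conjecture, consistent ordering, vanishing step-sizes}

\begin{document}

\begin{abstract}
Ahookhosh, Hien, Gillis and Patrinos proved that bounded sequences of their block inertial Bregman proximal algorithm (BIBPA) have finite length. For tame nonsmooth nonconvex problems with any number of blocks, we give sharp conditions under which even the secants $(x^k-x^\star)/\|x^k-x^\star\|$ have finite length, as in Thom's gradient conjecture. Let the step-sizes be proportional to $\eta_k$, which may tend to zero, and let $t_k=\eta_1+\dots+\eta_k$. The error is either of exact order $t_k^{-\beta}$ or at least exponentially small in $t_k$. In the first regime, the secants have finite length for all problems if and only if $\sum\eta_k^2/t_k<\infty$. With constant step-sizes, they have finite length in this regime for all problems with a given coupling graph if and only if the graph is consistently ordered in the sense of Young. When the decay is exponential but not faster, the exact condition is $\sum\eta_k^2<\infty$. The counterexamples are convex polynomials of degree at most four. We apply the results to symmetric nonnegative matrix tri-factorization.
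\end{abstract}

\maketitle

\section{Introduction}

We study how cyclic block methods approach their limit when they minimize a block relatively smooth function plus a block separable nonsmooth one. Convergence proofs for such methods rest on the Kurdyka--{\L}ojasiewicz (K{\L}) inequality, both in the Euclidean setting \cite{ABS,BST,FGP} and in the Bregman setting \cite{AHGP,BMME}. For BIBPA, the main theorem of \cite{AHGP} states that a bounded sequence satisfies
\begin{equation}\label{eq:old}
\sum_k\|x^k-x^{k-1}\|<\infty
\end{equation}
and converges to a critical point $x^\star$. Its step-sizes must stay away from zero.

For analytic gradient flows, finite length is {\L}ojasiewicz's theorem. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} strengthened it, and settled Thom's gradient conjecture, by showing that the length stays finite after radial projection onto a sphere around the limit. The corresponding strengthening of \eqref{eq:old} is
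\begin{equation}\label{eq:secants}
\sum_{k\ge k_0}\left\|\frac{x^k-x^\star}{\|x^k-x^\star\|}-\frac{x^{k-1}-x^\star}{\|x^{k-1}-x^\star\|}\right\|<\infty .
\end{equation}
Block methods face an obstruction that flows do not. A cyclic sweep uses new values of the earlier blocks and old values of the later ones. This asymmetry can rotate the iterates around $x^\star$ forever. We determine which step-sizes and which block orders prevent it.

\subsection{Contribution}
We consider \emph{tame} problems, a class that contains the semialgebraic and the real-analytic ones. Inertia and nonseparable kernels are allowed. The step-sizes are fixed multiples of a sequence $\eta_k$ with partial sums $t_k\to\infty$. A preparatory result (Proposition~\ref{prop:types}) shows that the error decays in $t_k$ like an exact power, exponentially, or faster than every exponential. The main results are Theorems~\ref{thm:main} and~\ref{thm:sharp}.

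\begin{enumerate}[label=(\arabic*)]
\item (\emph{Step-size thresholds for any number of blocks}) In the power regime, \eqref{eq:secants} holds for all problems if and only if $\sum\eta_k^2/t_k<\infty$, and then
\[
x^k=x^\star+t_k^{-\beta}\bigl(v+o(1)\bigr),\qquad v\ne0 .
\]
Thus step-sizes of order $(\log k)^{-1-\epsilon}$ produce a limit direction however the blocks are coupled, whereas those of order $(\log k)^{-1}$ need not. In the exponential regime the exact condition is $\sum\eta_k^2<\infty$.
\item (\emph{Exact ordering criterion for constant step-sizes}) With constant step-sizes, \eqref{eq:secants} holds in the power regime for all problems with a given coupling graph if and only if every cycle of the graph has as many ascents as descents. This is Young's consistent ordering \cite{Young}, known from the theory of successive over-relaxation.
\end{enumerate}
The finite length \eqref{eq:old} is also obtained for vanishing step-sizes, assuming the K{\L} property of the objective instead of that of a Lyapunov function.

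\subsection{Related works}
The analysis of \cite{AHGP} was extended to extrapolated block majorization in \cite{BMME}. Convergence of single-block Bregman methods up to the boundary of the kernel's domain is proved in \cite{CFS,CS}. Vanishing step-sizes in a K{\L} analysis appear in \cite{FGP}. These works do not address limit directions.

The closest results on limit directions concern flows. The theorem of \cite{KMP} was extended to polynomially bounded o-minimal structures in \cite{KP}. Choi and Hung \cite{CH} found the exact rate and direction of slowly decaying analytic gradient and heavy-ball flows, and the preprints \cite{NO1,NO2} treat the stronger non-oscillation property. The {\L}ojasiewicz inequality alone does not yield a limit direction \cite{DHL}. In discrete time, \cite{BBMS} proves alignment of gradient descent at generic nondegenerate minimizers, and \cite{OSW} finds exact rates of alternating projections for special convex sets. We know of no published criterion for \eqref{eq:secants} for multi-block methods.

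Several of our tools are borrowed. Characteristic exponents, and the correction of a Lyapunov function by a power of the radius, come from \cite{KMP}. Lemma~\ref{lem:talweg} uses the talweg argument of \cite{DK}, and Lemma~\ref{lem:transport} is a power-type version of the desingularization in \cite{DD}. We also use self-similar variables as in \cite{GK}, a quartic normalizing potential as in \cite{Auch}, and the tail of a forcing term as in \cite{HT}.

\subsection{Organization}
Section~\ref{sec:problem} sets up the problem and the tools from tame geometry. Section~\ref{sec:alg} analyzes the algorithm and proves the main theorems. Section~\ref{sec:nmf} treats matrix tri-factorization, and Section~\ref{sec:final} records the limits of the results.

\section{Problem statement and tame functions}\label{sec:problem}

Let $\Omega\subseteq\R^n=\R^{n_1}\times\dots\times\R^{n_N}$ be open and convex. The problem is
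\begin{equation}\label{eq:P}
\operatorname*{minimize}_{x\in\Omega}\quad\Phi(x)=f(x)+\sum_{i=1}^N g_i(x_i).
\end{equation}

\begin{ass}[problem data]\label{ass:data}
For $i=1,\dots,N$:
\begin{enumerate}
\item $g_i:\R^{n_i}\to\Rinf=\R\cup\{\infty\}$ is proper and lower semicontinuous (lsc);
\item $f,h_i:\Omega\to\R$, and $\nabla f$ and $\nabla_ih_i$ exist and are locally Lipschitz;
\item $h_i-\frac{\sigma_i}2\|x_i\|^2$ and $L_ih_i-f$ are convex in the block $x_i$, where $\sigma_i,L_i>0$.
\end{enumerate}
\end{ass}

\subsection{Notation}
The vector $(z,x_{-i})$ is $x$ with its $i$-th block replaced by $z$. The block Bregman distance is
\[
D_i(z,x)=h_i(z,x_{-i})-h_i(x)-\ip{\nabla_ih_i(x)}{z-x_i},
\]
with value $\infty$ if $(z,x_{-i})\notin\Omega$. The regular and limiting subdifferentials are $\rs$ and $\partial$. A function given on a closed ball $\B$ is extended by $\infty$ outside it. The letters $c,C$ denote positive constants, independent of $k$, that may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for large $k$.

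\subsection{Consistent ordering}

\begin{defin}[coupling graph and consistent ordering]\label{def:order}
If $f$ is twice differentiable at $x^\star$, its \emph{coupling graph} at $x^\star$ has vertices $1,\dots,N$, with $i\ne j$ joined when $\nabla^2_{ij}f(x^\star)\ne0$. A graph on these vertices is \emph{consistently ordered} if there are numbers $\tau_i\ge0$ such that $\tau_i-\tau_j=1$ for every edge $\{i,j\}$ with $i>j$.
\end{defin}

Defining $\tau$ along a spanning forest shows that this holds if and only if the index rises as often as it falls along every cycle. Examples are forests with any numbering, rectangular grids in lexicographic order, and bipartite graphs with one class numbered first. A triangle is never consistently ordered.

\subsection{Tame functions}
Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets; see \cite{vdDM}. \emph{Definable} refers to this structure. Its field of exponents $\mathbb K$ consists of the $p$ for which $t\mapsto t^p$ is definable; in both examples $\mathbb K=\mathbb Q$. A function is \emph{tame} if it is definable on a ball around each point.

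\begin{fact}[definable sets and functions \cite{vdDM,Miller}]\label{fact:omin}
\leavevmode
\begin{enumerate}
\item A definable family of nonempty sets has a definable selection.
\item Definable subsets of $\R$ are finite unions of points and intervals. Definable functions of one variable are piecewise $\mathcal C^1$ and monotone. In a definable family, the number of pieces is bounded.
\item A definable $u:(0,\epsilon)\to\R$ either vanishes near $0$ or satisfies $u(t)\sim at^p$ and $tu'(t)/u(t)\to p$ as $t\downarrow0$, with $a\neq0$ and $p\in\mathbb K$.
\end{enumerate}
\end{fact}

If $u$ is bounded, applying (iii) to $u-u(0^+)$ gives $u'(t)=O(t^{p-1})$ for some $p>0$. We also use the following consequence of the definition of $\rs$: if $y$ and $\varphi\circ y$ are differentiable at $t$ and $\xi\in\rs\varphi(y(t))$, then $(\varphi\circ y)'(t)=\ip{\xi}{y'(t)}$.

\begin{lem}[uniform slope integral]\label{lem:talweg}
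Let $W_u:\B\to\Rinf$ be a definable family, and set
\[
\mu_u(t)=\inf\{\|\xi\|:\ y\in\B,\ W_u(y)=t,\ \xi\in\rs W_u(y)\}.
\]
Then $\sup_u\int_\R dt/\mu_u(t)<\infty$.
\end{lem}

\begin{proof}
For $\epsilon>0$ and $\mu_u(t)<\infty$, select $y$ and $\xi$ as above with $\|\xi\|<\mu_u(t)+\epsilon$, definably in $(u,\epsilon,t)$. By Fact~\ref{fact:omin}(ii), the smooth pieces of $t\mapsto y$ have total length at most a constant $C$ independent of $(u,\epsilon)$. On these pieces $1=\ip\xi{y'}\le(\mu_u+\epsilon)\|y'\|$. Hence $\int dt/(\mu_u+\epsilon)\le C$. Let $\epsilon\downarrow0$.
\end{proof}

The next lemma gives nonsmooth forms of the Bochnak--{\L}ojasiewicz inequality and of the characteristic exponents used in \cite{KMP}.

\begin{lem}[characteristic exponents]\label{lem:exp}
Let $\varphi$ be definable near $0$, with $\varphi(0)=0$.
\begin{enumerate}
\item If $\|x\|+|\varphi(x)|$ is small and $w\in\rs\varphi(x)$, then $\varphi(x)\le C\|x\|\|w\|$.
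\item There is a finite set $\Lambda\subset\mathbb K$ such that every $K>0$ admits a constant $C_K$ with the following property. If $x$ is small (depending on $K$), $0<\varphi(x)\le\|x\|$, and $\|x\|\|w\|\le K\varphi(x)$ for some $w\in\rs\varphi(x)$, then
\[
C_K^{-1}\le\varphi(x)/\|x\|^m\le C_K\quad\text{for some }m\in\Lambda .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Otherwise there are definable curves $x(t)$ and $w(t)\in\rs\varphi(x(t))$ with $\|x\|<t$, $0<\varphi(x)<t$ and $\|x\|\|w\|<t\varphi(x)$. Then $\varphi(x(t))\sim at^p$ with $p\ge1$, and $t\|x'\|=O(\|x\|)$. Thus $p\varphi(x)\sim t\ip w{x'}=O(t\varphi(x))$, a contradiction.

(ii) Let $\Sigma_K(r)$ be the set of values $\varphi(x)$ at the points with $\|x\|=r$ that satisfy the hypotheses. Apply Lemma~\ref{lem:talweg} to $W_r(y)=\varphi(ry)$ on the unit ball. Since $\mu_r(t)\le Kt$ on $\Sigma_K(r)$, we get $\int_{\Sigma_K(r)}dt/t\le CK$.

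For small $r$, the components of $\Sigma_K(r)$ have definable endpoints $a_j(r)\le b_j(r)$, and the integral bound gives $b_j\le e^{CK}a_j$. By Fact~\ref{fact:omin}(iii), both endpoints have the order $r^{m_j}$ for some $m_j\in\mathbb K$. The set of these exponents increases with $K$, because $\Sigma_K(r)$ does. Its size is bounded independently of $K$ by Fact~\ref{fact:omin}(ii). Let $\Lambda$ be the union of these sets.
\end{proof}

\begin{lem}[{\L}ojasiewicz inequality with a parameter]\label{lem:loj}
Let $W:(0,R_0]\times\B\to\Rinf$ be definable and let $a\in\R$. There are $\theta\in(\frac12,1)$ and $p,\epsilon>0$ such that
\[
(W(R,y)-a)^\theta\le\|\xi\|+R^p
\]
whenever $0<W(R,y)-a<\epsilon$ and $\xi\in\rs_yW(R,y)$.
\end{lem}

\begin{proof}
Set $\mu(R,t)=\min\{1,\mu_R(a+t)\}$ for $t\in(0,1)$. The limit $\bar\mu(t)=\lim_{R\downarrow0}\mu(R,t)$ exists and is definable. By Lemma~\ref{lem:talweg} and Fatou's lemma, $1/\bar\mu$ is integrable. So there is $\theta\in(\frac12,1)$ with $\bar\mu(t)>t^\theta$ for small $t$. The definable function
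\[
\bar R(t)=\sup\{R\le R_0:\ \mu(R',t)>t^\theta\text{ for all }R'\in(0,R)\}
\]
is then positive, and hence exceeds some power $t^q$, $q>0$, for small $t$. Take $t=W(R,y)-a$. If $R\le t^q$, then $\|\xi\|>t^\theta$. Otherwise $t^\theta<R^{\theta/q}$.
\end{proof}

For $W$ independent of $R$, letting $R\downarrow0$ gives the usual {\L}ojasiewicz inequality. It passes to limiting subgradients, so tame lsc functions have the K{\L} property.

\begin{lem}[comparison of nearby scales]\label{lem:transport}
Let $W:(0,R_0]\times\B\to\Rinf$ be definable and lsc, and let $b>0$. There are $p,C>0$ such that, if $R$ is small, $|R'-R|\le R/4$ and $|W(R,y)|\le b$, then some $\tilde y\in\B$ satisfies
\[
\max\{\|\tilde y-y\|,\ W(R',\tilde y)-W(R,y)\}\le CR^{p-1}|R'-R| .
\]
\end{lem}

\begin{proof}
Write $z=(y,t)$ and let $Z=\{(R,z):\ 0<R\le R_0,\ y\in\B,\ |t|\le b,\ W(R,y)\le t\}$. This set is closed in $\{R>0\}$. Let $\phi(R)$ be the infimum of $\|\nu\|$ over all regular normals to $Z$ of the form $(\pm1,\nu)$ at points $(R,z)$. We claim that $\phi(R)\ge cR^{1-p}$ for small $R$ and some $p\in(0,1]$.

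This is clear if $\phi=\infty$ near $0$. Otherwise select $z(R)$ and $\nu(R)$ definably with $\|\nu(R)\|\le\phi(R)+R^2$. A regular normal is orthogonal to every differentiable curve in $Z$ through its base point. As $z(R)$ is bounded, $1=|\ip{\nu}{z'}|\le C\|\nu\|R^{p-1}$, and the claim follows.

Let $R'\neq R$, and put $K=4R^{p-1}/c$, $\epsilon=K|R'-R|$ and $z_0=(y,W(R,y))$. Minimize
\[
J(\rho,z)=K|\rho-R'|+\sqrt{\|z-z_0\|^2+\epsilon^2}
\]
over $Z$. We have $J(R,z_0)=2\epsilon$. On the set $\{J\le2\epsilon\}$ we have $\rho\in[R/2,3R/2]$ and $\|z-z_0\|\le2\epsilon$, so a minimizer $(\rho,z)$ exists. If $\rho\ne R'$, then $-\nabla J/K$ is a regular normal $(\pm1,\nu)$ with $\|\nu\|\le1/K<\phi(\rho)$, which is impossible. Hence $\rho=R'$, and the first component of $z$ is the required $\tilde y$.
\end{proof}

\section{Block inertial Bregman proximal algorithm}\label{sec:alg}

We recall the algorithm of \cite{AHGP}, indexed so that sweep $k$ produces $x^k$. Put
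\[
d^k=x^k-x^{k-1},\qquad x^{k,i}=(x_1^k,\dots,x_i^k,x_{i+1}^{k-1},\dots,x_N^{k-1}).
\]

\medskip\noindent\textbf{Algorithm (BIBPA).} Take $x^0\in\dom\Phi$ and $d^0=0$. For $k=1,2,\dots$ and $i=1,\dots,N$, compute
\begin{equation}\label{eq:alg}
x_i^k\in\argmin_z\Big\{\ip{\nabla_if(x^{k,i-1})-\tfrac{\alpha_i^k}{\gamma_i^k}d_i^{k-1}}{z}+\tfrac1{\gamma_i^k}D_i(z,x^{k,i-1})+g_i(z)\Big\}.
\end{equation}

\begin{ass}[parameters and iterates]\label{ass:par}
\leavevmode
\begin{enumerate}
\item $\gamma_i^k=\kappa_i^k\eta_k$, where $\inf_{i,k}\kappa_i^k>0$, $\eta_k>0$, $1\le\eta_{k-1}/\eta_k\le1+C/k$, and $t_k=\sum_{j=1}^k\eta_j\to\infty$. We write $\eta=\lim\eta_k$.
\item There are $\delta_i,\varrho>0$ such that, for all $i$ and $k$,
\begin{equation}\label{eq:par}
\frac{|\alpha_i^k|}{\kappa_i^k}+\varrho\le\delta_i\le\frac{\sigma_i-|\alpha_i^k|}{\kappa_i^k}-\eta_k\sigma_iL_i-\varrho .
\end{equation}
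\item The points $x^{k,i}$ exist and lie in a compact subset of $\Omega$.
\item If $\eta=0$, each $g_i$ is continuous relative to its domain.
\end{enumerate}
\end{ass}

For $\eta_k\equiv1$, condition \eqref{eq:par} is the parameter rule of \cite{AHGP}, with $\delta_i$ rescaled and with the positive margin that the global convergence proof there requires. For constant $\kappa_i$ and $\alpha_i$ it can be met exactly when $\gamma_i^1<(\sigma_i-2|\alpha_i|)/(\sigma_iL_i)$. Assumptions~\ref{ass:data} and~\ref{ass:par} hold throughout this section. Define
\begin{gather*}
s_k=\frac{\|d^k\|+\|d^{k-1}\|}{\eta_k},\qquad
\mathcal L_k=\Phi(x^k)+\sum_i\frac{\delta_i}{2\eta_k}\|d_i^k\|^2,\qquad w^k=\nabla f(x^k)+\zeta^k,\\
\zeta_i^k=-\nabla_if(x^{k,i-1})+\tfrac1{\gamma_i^k}\big(\alpha_i^kd_i^{k-1}-\nabla_ih_i(x^{k,i})+\nabla_ih_i(x^{k,i-1})\big).
\end{gather*}

\begin{lem}[inequalities for one sweep]\label{lem:sweep}
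For all $z\in\R^{n_i}$,
\begin{equation}\label{eq:prox}
g_i(z)\ge g_i(x_i^k)+\ip{\zeta_i^k}{z-x_i^k}-\tfrac1{\gamma_i^k}D_i(z,x^{k,i}).
\end{equation}
Moreover, $w^k\in\rs\Phi(x^k)$ and, for large $k$,
\begin{equation}\label{eq:basic}
\mathcal L_{k-1}-\mathcal L_k\ge c\eta_ks_k^2,\qquad
0\le\mathcal L_k-\Phi(x^k)\le C\eta_ks_k^2,\qquad
\|w^k\|\le Cs_k .
\end{equation}
\end{lem}

\begin{proof}
Minimality in \eqref{eq:alg} and the three-point identity for $D_i$ give \eqref{eq:prox}. Its last term is $O(\|z-x_i^k\|^2)$ near $x_i^k$, so $w^k\in\rs\Phi(x^k)$.

Next compare $x_i^k$ with $x_i^{k-1}$ in \eqref{eq:alg}. Assumption~\ref{ass:data}(iii) and \eqref{eq:par} yield
\begin{align}
\Phi(x^{k,i})-\Phi(x^{k,i-1})
&\le-\big(\tfrac1{\gamma_i^k}-L_i\big)D_i(x_i^k,x^{k,i-1})+\tfrac{\alpha_i^k}{\gamma_i^k}\ip{d_i^{k-1}}{d_i^k}\label{eq:block}\\
&\le-\tfrac{\delta_i+\varrho}{2\eta_k}\|d_i^k\|^2+\tfrac{\delta_i-\varrho}{2\eta_k}\|d_i^{k-1}\|^2 .\notag
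\end{align}
Summing over $i$ and using $\eta_{k-1}/\eta_k\to1$ proves the first estimate in \eqref{eq:basic}. The second is immediate. The third follows from the Lipschitz continuity of $\nabla f$ and $\nabla_ih_i$ on compact subsets of $\Omega$.
\end{proof}

\subsection{Global convergence for K{\L} functions}
Recall that $\Phi$ has the K{\L} property at $\bar x$ if
\begin{equation}\label{eq:KL}
\psi'(\Phi(x)-\Phi(\bar x))\dist(0,\partial\Phi(x))\ge1
\end{equation}
whenever $\|x-\bar x\|$ and $\Phi(x)-\Phi(\bar x)>0$ are small. Here $\psi$ is continuous and concave, $\psi(0)=0$, and $\psi$ is $\mathcal C^1$ with $\psi'>0$ away from $0$. If $\Phi$ is constant on a compact set and has this property at each of its points, one $\psi$ works near the whole set \cite[Lemma~6]{BST}. We need the usual summation argument in a weighted form.

\begin{lem}[weighted summation]\label{lem:sum}
Let $V_k\downarrow0$, let $\Delta_k>0$ be bounded, and let $a_k\ge0$ satisfy $V_{k-1}-V_k\ge c\Delta_ka_k^2$. Let $\chi>0$ be nonincreasing and integrable near $0$, with $\chi(V_k)a_k\ge1$ whenever $V_k>0$. Then
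\[
\sum_{j>k}\Delta_ja_j\le C\Big(\sqrt{V_k}+\int_0^{V_k}\chi\Big).
\]
\end{lem}

\begin{proof}
If $V_j\le V_{j-1}/2$, then $\Delta_ja_j\le C\sqrt{V_{j-1}}\le C(\sqrt{V_{j-1}}-\sqrt{V_j})$. Otherwise
\[
\Delta_ja_j\le\chi(V_j)\Delta_ja_j^2\le C\int_{V_j}^{V_{j-1}}\chi(t/2)\,dt .
\]
Sum over $j>k$.
\end{proof}

\begin{thm}[global convergence]\label{thm:global}
If $\Phi$ has the K{\L} property on its domain, then $(x^k)$ has finite length and converges to a point $x^\star$ with $0\in\partial\Phi(x^\star)$. Moreover, $E_k=\mathcal L_k-\Phi(x^\star)\to0$.
\end{thm}

\begin{proof}
By \eqref{eq:basic} and compactness, $\mathcal L_k$ eventually decreases to a finite limit $\Phi^\star$, and $\sum\eta_ks_k^2<\infty$. Hence $d^k\to0$ and $\Phi(x^k)\to\Phi^\star$. Every cluster point $\bar x$ satisfies $\Phi(\bar x)\le\Phi^\star$ by lower semicontinuity. Equality follows from Assumption~\ref{ass:par}(iv) if $\eta=0$, and from \eqref{eq:prox} with $z=\bar x_i$ if $\eta>0$.

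Let $k$ be large and suppose $E_k=\mathcal L_k-\Phi^\star>0$. By \eqref{eq:basic}, either $\Phi(x^k)-\Phi^\star\ge E_k/2$ or $E_k\le Cs_k^2$. In the first case the uniform version of \eqref{eq:KL} gives $C\psi'(E_k/2)s_k\ge1$. So Lemma~\ref{lem:sum} applies with $\Delta_k=\eta_k$, $a_k=s_k$ and $\chi(t)=C(\psi'(t/2)+t^{-1/2})$. It gives $\sum\|d^k\|<\infty$.

Since $t_k\to\infty$, we have $\liminf s_k=0$. Thus $w^k\to0$ along a subsequence, and $0\in\partial\Phi(x^\star)$.
\end{proof}

\subsection{Rate of convergence for tame functions}
Write $r_k=\|x^k-x^\star\|$. To rescale the sequence we need two-sided bounds on $r_k$. The following discrete analogue of estimates in \cite{KMP,CH} provides them.

\begin{prop}[three types of convergence]\label{prop:types}
If $\Phi$ is tame, the sequence has exactly one of the following types.
\begin{enumerate}
\item \emph{Power type:} $E_k\asymp r_k^\ell$ and $r_k\asymp t_k^{-\beta}$ with $\beta=1/(\ell-2)$. Here $\ell>2$ lies in a finite subset of $\mathbb K$ that depends only on $\Phi$ and $x^\star$.
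\item \emph{Exponential type:} $-\infty<\limsup t_k^{-1}\log r_k<0$. If $\eta=0$, then also $E_k\asymp r_k^2$.
\item \emph{Superexponential type:} $t_k^{-1}\log r_k\to-\infty$. This includes finite termination.
\end{enumerate}
\end{prop}

\begin{proof}
Normalize $x^\star=0$ and $\Phi(0)=0$. All indices below are large. If some $E_k$ vanishes, the sequence terminates by \eqref{eq:basic}, so assume $E_k>0$. We have
\begin{gather}
r_k\le CE_k^{1-\theta},\label{eq:tail}\\
E_k\le Cr_ks_k+C\eta_ks_k^2,\label{eq:BL}\\
\|x^k-x^j\|^2\le C(t_k-t_j)E_j\quad(j\le k).\label{eq:CS}
\end{gather}
Indeed, Lemma~\ref{lem:loj} allows $\chi(t)=Ct^{-\theta}$ in the preceding proof, which gives \eqref{eq:tail}. Lemma~\ref{lem:exp}(i) and \eqref{eq:basic} give \eqref{eq:BL}. The Cauchy--Schwarz inequality and \eqref{eq:basic} give \eqref{eq:CS}.

Take $\Lambda$ from Lemma~\ref{lem:exp}, fix $\bar m>\max(\Lambda\cup\{2,\frac1{1-\theta}\})$, and put $q_k(m)=E_k/r_k^m\in(0,\infty]$. This is nondecreasing in $m$, and $q_k(\bar m)\to\infty$ by \eqref{eq:tail}.

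\emph{Step 1: where the quotients can increase.} We claim that there are $\epsilon_0,C_0>0$ with the following property. Let $b>0$ satisfy $\eta b<\epsilon_0$, let $k$ be large depending on $b$, and suppose $q_{k-1}(2)\le b$. Then, for $m\in[2,\bar m]$, we have $q_k(m)\le2q_{k-1}(m)$ and
\begin{equation}\label{eq:band}
q_k(m)>q_{k-1}(m)\quad\Longrightarrow\quad C_0^{-1}\le q_k(m')\le C_0\ \text{ for some }m'\in\Lambda .
\end{equation}
To see this, note that $\eta_ks_k\le C\sqrt{\eta_kE_{k-1}}\le C\sqrt{\epsilon_0}\,r_{k-1}$. For small $\epsilon_0$ it follows that $\eta_ks_k\le C\sqrt{\epsilon_0}\,r_k$ and
\[
(r_{k-1}/r_k)^m\le1+2^{\bar m}\eta_ks_k/r_k\le2 .
\]
This gives the first assertion. If $q_k(m)>q_{k-1}(m)$, then
\[
1+c\eta_ks_k^2/E_k\le E_{k-1}/E_k<1+2^{\bar m}\eta_ks_k/r_k .
\]
Therefore $r_ks_k\le CE_k$ and $\eta_ks_k^2\le C\sqrt{\epsilon_0}E_k$. For small $\epsilon_0$ we obtain $E_k/2\le\Phi(x^k)\le E_k\le2br_k^2\le r_k$ and $r_k\|w^k\|\le K\Phi(x^k)$, with $K$ independent of $b$. Lemma~\ref{lem:exp}(ii) now gives \eqref{eq:band}.

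\emph{Step 2: the exponent when $\liminf q_k(2)=0$.} Let $\ell_0$ be the largest element of $\Lambda\cup\{2\}$ with $\liminf q_k(\ell_0)=0$, and let $\ell$ be the next larger element of $\Lambda\cup\{\bar m\}$. Fix $b<1/(2C_0)$ with $\eta b<\epsilon_0$. Choose a large $k_0$ with $q_{k_0}(\ell_0)\le b$ and $C_0r_k^{\ell-\ell_0}\le b$ for all $k\ge k_0$.

Suppose $k>k_0$ and $q_{k-1}(\ell_0)\le b$. Then $q_k(m')\le2b<C_0^{-1}$ for $m'\le\ell_0$. If $q_k(\ell_0)$ or $q_k(\ell)$ exceeds its predecessor, \eqref{eq:band} must therefore hold with $m'\ge\ell$. In that case $q_k(\ell)\le C_0$, and so $q_k(\ell_0)\le b$. By induction,
\[
q_k(\ell_0)\le b,\qquad q_k(\ell)\le\max\{C_0,q_{k_0}(\ell)\}\qquad(k\ge k_0).
\]
Thus $\ell\ne\bar m$, so $\ell\in\Lambda$. The maximality of $\ell_0$ gives $E_k\asymp r_k^\ell$.

\emph{Step 3: the rate in this case.} Now $\eta_ks_k\le C\sqrt{E_{k-1}}=o(r_{k-1})$, so $r_k/r_{k-1}\to1$ and $E_k\asymp E_{k-1}$. By \eqref{eq:BL}, $s_k\ge cE_k^{1-1/\ell}$. Hence
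\[
E_k^{2/\ell-1}-E_{k-1}^{2/\ell-1}\ge cE_{k-1}^{2/\ell-2}\eta_ks_k^2\ge c\eta_k ,
\]
and summation gives $r_k\le Ct_k^{-\beta}$.

For the lower bound, let $j<k$ be the last index with $r_j\ge2r_k$. It tends to infinity with $k$, so $r_j\le2r_{j+1}\le4r_k$. By \eqref{eq:CS}, $r_k^2\le\|x^k-x^j\|^2\le Ct_kr_k^\ell$. This proves (i).

\emph{Step 4: the case $\liminf q_k(2)>0$.} Here $r_k\le C\sqrt{E_k}$. From \eqref{eq:BL} we get $E_k\le C(q_k(2)^{-1}+\eta_k)s_k^2$, and hence
\[
\frac{E_{k-1}}{E_k}\ge1+\frac{c\eta_k}{q_k(2)^{-1}+\eta_k}.
\]
So $r_k\le Ce^{-ct_k}$, and the type is (ii) or (iii). If $\eta=0$ and $q_k(2)\to\infty$, the same inequality gives type (iii).

It remains to treat $\eta=0$ and $\liminf q_k(2)<\infty$. Take $b>\max\{C_0,\liminf q_k(2)\}$ and suppose $q_{k-1}(2)\le b$ with $k$ large. For $m'\in\Lambda$ with $m'<2$ we have $q_k(m')\le2br_k^{2-m'}<C_0^{-1}$. By \eqref{eq:band}, $q_k(2)\le\max\{q_{k-1}(2),C_0\}\le b$. Induction gives $E_k\asymp r_k^2$.
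\end{proof}

\subsection{Finite length of the secants}

\begin{ass}[regularity at the limit]\label{ass:reg}
\leavevmode
\begin{enumerate}
\item $f$ and all $g_i$ are tame.
\item Near $x^\star$, the matrices $\nabla^2f(x)$ and $\nabla_{ii}^2h_i(x)$ exist, are continuous, and differ from their values at $x^\star$ by $O(\|x-x^\star\|^p)$ for some $p>0$.
\item $\kappa_i^k=\kappa_i$ and $\alpha_i^k=\alpha_i$ do not depend on $k$.
\end{enumerate}
\end{ass}

Under this assumption we consider three cases:
\begin{enumerate}[label=(\alph*)]
\item the sequence has power type and $\sum\eta_k^2/t_k<\infty$;
\item the sequence has power type, $\eta_k$ is constant, and the coupling graph at $x^\star$ is consistently ordered;
\item the sequence has exponential type and $\sum\eta_k^2<\infty$.
\end{enumerate}
Since $t_k\to\infty$ implies $\sum\eta_k/t_k=\infty$, we have $\eta=0$ in (a), as we do in (c). In case (c) we set $\ell=2$, so that $E_k\asymp r_k^\ell$ in all cases.

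Translate $x^\star$ to $0$, move the linear part of $f$ into the $g_i$, and subtract constants. The iteration is unchanged, and now $f(0)=0$, $\nabla f(0)=0$ and $g_i(0)=0$. Split $Q=\nabla^2f(0)=Q_-+Q_0+Q_+$ into its strictly lower, diagonal and strictly upper block parts. Set
\begin{gather*}
H=\diag\big(\kappa_i^{-1}\nabla_{ii}^2h_i(0)\big),\qquad B=\diag(\kappa_i^{-1}\alpha_iI),\\
A=H-\eta(Q_0+Q_+),\qquad M=A-B .
\end{gather*}
Let $T=\eta\diag(\tau_iI)$ in case (b), with $\tau$ from Definition~\ref{def:order}, and let $T=0$ otherwise. The key algebraic fact is that
\begin{equation}\label{eq:sym}
S=M-TQ\quad\text{is symmetric.}
\end{equation}
Indeed, in case (b) the $(i,j)$ block of $TQ-QT$ is $\eta(\tau_i-\tau_j)Q_{ij}$, so $TQ-QT=\eta(Q_--Q_+)=M-M^\top$. In the other cases $S=M=H-B$, which is also positive definite by \eqref{eq:par}.

\begin{lem}[choice of scale]\label{lem:scale}
In each case there are numbers $R_k\asymp r_k$, defined for $k\ge k_0$, and polynomials $\lambda,P$ with $\nabla P(y)=\lambda(y)Sy$, such that $y^k=x^k/R_k$ and $\Delta_k=\eta_kR_k^{\ell-2}$ satisfy
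\begin{equation}\label{eq:scale}
R_k/R_{k-1}=1-\Delta_k\lambda(y^{k-1})+O(\Delta_k^2).
\end{equation}
The sequence $\Delta_k$ is nonincreasing. For $\omega>0$, the sequence
\[
e_k=\exp(-\omega\vartheta_k)+\tfrac1k+\eta_k-\eta,\qquad\text{where }\ \vartheta_k=\textstyle\sum_{j=k_0}^k\Delta_j,
\]
decreases to $0$ and satisfies $\Delta_k\le e_k$ and $\sum\Delta_ke_k<\infty$. For any given $p>0$, we have $R_k^p=O(e_k^2)$ for all sufficiently small $\omega$.
\end{lem}

\begin{proof}
In cases (a) and (b), take $R_k=t_k^{-\beta}$, $\lambda\equiv\beta$ and $P(y)=\frac\beta2\ip{Sy}y$. Then $\Delta_k=\eta_k/t_k\le1/k$ and $R_k/R_{k-1}=(1-\Delta_k)^\beta$. Also $\vartheta_k\to\infty$ and $R_k\le C\exp(-\beta\vartheta_k)$.

In case (c), \eqref{eq:CS} shows that $r_k\ge r_j/2$ whenever $j\le k$ are large and $t_k-t_j$ is below a fixed constant. Since $\eta_k\to0$, iterating this gives a constant $K>0$ with
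\begin{equation}\label{eq:slow}
E_j\le Ce^{K(t_k-t_j)}E_k\qquad(k_0\le j\le k).
\end{equation}
Enlarge $k_0$ so that $2K\eta_{k_0}<1$, and define
\[
R_{k_0}^2=E_{k_0},\qquad R_k^2=(1-2K\eta_k)R_{k-1}^2+2\eta_k\ip{Mx^{k-1}}{x^{k-1}} .
\]
As $\ip{Mx^k}{x^k}\asymp E_k$ and $E_k$ is nonincreasing, induction gives $R_k^2\ge cE_k$. Unrolling the recursion and using \eqref{eq:slow} gives
\[
R_k^2\le CE_k\Big(1+\sum_{j=k_0+1}^k\eta_je^{-K(t_k-t_j)}\Big)\le CE_k .
\]
So $R_k\asymp r_k$. Put $\lambda(y)=K-\ip{My}y$ and $P=-\lambda^2/4$. Then $\Delta_k=\eta_k$ and $R_k^2/R_{k-1}^2=1-2\Delta_k\lambda(y^{k-1})$, which gives \eqref{eq:scale}. Again $\vartheta_k\to\infty$ and $R_k\le C\exp(-c\vartheta_k)$.

In all cases $\sum\Delta_k\exp(-\omega\vartheta_k)\le1/\omega$. Also $\sum\Delta_k/k<\infty$, because $\sum\Delta_k^2<\infty$. Finally, $\sum\Delta_k(\eta_k-\eta)$ equals $\sum\eta_k^2/t_k$, $0$ and $\sum\eta_k^2$ in cases (a), (b) and (c), respectively. The last assertion follows from $R_k\le C\exp(-c\vartheta_k)$.
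\end{proof}

Let $\B$ be a closed ball containing all $y^k$ in its interior. For small $R>0$ and $y\in\B$ define
\begin{equation}\label{eq:W}
W(R,y)=R^{-\ell}\Phi(Ry)+\beta\eta R^{-2}\sum_i\tau_ig_i(Ry_i)-P(y),
\end{equation}
where the middle term is present only in case (b). It gives the nonsmooth terms slightly different weights, and these will cancel the asymmetry of the sweep. The function $W$ is definable and lsc. Put
\[
W_k=W(R_k,y^k),\qquad u^k=\frac{y^k-y^{k-1}}{\Delta_k},\qquad\nu_k=\|u^k\|+\|u^{k-1}\|,\qquad\Gamma_k=\sum_{j>k}\Delta_je_j^2 .
\]

\begin{prop}[descent of the rescaled sequence]\label{prop:descent}
The sequence $W_k$ is bounded. For every sufficiently small $\omega$ there is $C_1>0$ such that
\[
V_k=W_k+\tfrac{\Delta_k}2\sum_i\delta_i\|u_i^k\|^2+C_1\Gamma_k
\]
satisfies, for large $k$ and some $\xi^k\in\rs_yW(R_k,y^k)$,
\begin{equation}\label{eq:rescaled}
V_{k-1}-V_k\ge c\Delta_k(\nu_k+e_k)^2,\qquad\|\xi^k\|\le C(\nu_k+e_k).
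\end{equation}
\end{prop}

\begin{proof}
Finitely many positive powers of $R_k$ occur as errors below. We take $\omega$ so small that each of them is $O(e_k^2)$.

\emph{Step 1: boundedness.} By \eqref{eq:basic}, $|\Phi(x^k)|\le CE_{k-1}=O(R_k^\ell)$. In case (b) we have $\eta>0$, so $\zeta^k=O(R_k)$. Then \eqref{eq:prox} with $z=0$ gives $g_i(x_i^k)\le CR_k^2$. Since $\sum_ig_i(x_i^k)=\Phi(x^k)-f(x^k)=O(R_k^2)$, every $g_i(x_i^k)$ is $O(R_k^2)$. Thus $W_k$ is bounded.

\emph{Step 2: the rescaled iteration.} By Assumption~\ref{ass:reg}(ii) and the definition of $w^k$,
\[
\eta_kw^k=-Ad^k+Bd^{k-1}+O\big(e_k(\|d^k\|+\|d^{k-1}\|)\big).
\]
By \eqref{eq:scale}, $d^k/(R_k\Delta_k)=u^k-\lambda(y^{k-1})y^{k-1}+O(\Delta_k)$. We also have $R_k\Delta_k=\eta_kR_k^{\ell-1}$, and hence $R_{k-1}\Delta_{k-1}/(R_k\Delta_k)=1+O(e_k)$. The points $y^{k-1}$ and $y^{k-2}$ lie within $O(\Delta_k\nu_k)$ of $y^k$. Therefore
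\[
\frac{d^j}{R_k\Delta_k}=u^j-\lambda(y^k)y^k+O(e_k(1+\nu_k))\qquad(j=k-1,k),
\]
and so
\begin{equation}\label{eq:w}
R_k^{1-\ell}w^k=-Au^k+Bu^{k-1}+\lambda(y^k)My^k+O(e_k(1+\nu_k)).
\end{equation}
Define
\[
\xi^k=R_k^{1-\ell}w^k+\lambda(y^k)\big(R_k^{-1}T\zeta^k-Sy^k\big).
\]
In case (b), $\ell>2$ and \eqref{eq:w} give
\[
R_k^{-1}\zeta^k=R_k^{-1}(w^k-\nabla f(x^k))=-Qy^k+O(e_k(1+\nu_k)).
\]
In the other cases $T=0$. Since $M-TQ-S=0$, in every case
\begin{equation}\label{eq:xi}
\xi^k=-Au^k+Bu^{k-1}+O(e_k(1+\nu_k)).
\end{equation}
This gives the bound on $\|\xi^k\|$.

\emph{Step 3: a lower model.} Take $z=R_ky_i$ in \eqref{eq:prox} and multiply by the total coefficient of $g_i$ in \eqref{eq:W}. That coefficient is positive and equals $R_k^{-\ell}(1+o(1))$. Sum over $i$, and expand $D_i$, $f$ and $P$ to second order. Since $R_k^{2-\ell}/\eta_k=1/\Delta_k\to\infty$, we obtain
\begin{equation}\label{eq:model}
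W(R_k,y)\ge W_k+\ip{\xi^k}{y-y^k}-\frac{\ip{(H-\eta Q)(y-y^k)}{y-y^k}+o(1)\|y-y^k\|^2}{2\Delta_k},
\end{equation}
where $o(1)\to0$ as $k\to\infty$, uniformly in $y\in\B$. In particular $\xi^k\in\rs_yW(R_k,y^k)$.

\emph{Step 4: descent.} Apply Lemma~\ref{lem:transport} to $(R_{k-1},y^{k-1})$ with $R'=R_k$. As $|R_k-R_{k-1}|=O(\Delta_kR_k)$, there is $\tilde y\in\B$ with
\[
\|\tilde y-y^{k-1}\|\le C\Delta_ke_k^2,\qquad W(R_k,\tilde y)\le W_{k-1}+C\Delta_ke_k^2 .
\]
Then $(y^k-\tilde y)/\Delta_k=u^k+O(e_k^2)$. Insert $y=\tilde y$ in \eqref{eq:model}, and use \eqref{eq:xi} and the identity
\[
-\ip{Au}u+\tfrac12\ip{(H-\eta Q)u}u=-\tfrac12\ip{(H-\eta Q_0)u}u .
\]
The result is
\[
\frac{W_k-W_{k-1}}{\Delta_k}\le-\tfrac12\ip{(H-\eta Q_0)u^k}{u^k}+\ip{Bu^{k-1}}{u^k}+o(1)\nu_k^2+C(e_k\nu_k+e_k^2).
\]
By Assumption~\ref{ass:data}(iii), the $i$-th block of $H-\eta Q_0$ is at least $\sigma_i(\kappa_i^{-1}-\eta L_i)I$. By \eqref{eq:par}, the first two terms on the right are therefore at most
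\[
\sum_i\Big(-\tfrac{\delta_i+\varrho}2\|u_i^k\|^2+\tfrac{\delta_i-\varrho}2\|u_i^{k-1}\|^2\Big).
\]
For large $k$ the other terms are at most $\frac\varrho8\nu_k^2+Ce_k^2$. Since $\Delta_k\le\Delta_{k-1}$, we conclude that
\[
V_{k-1}-V_k\ge\Delta_k\big(\tfrac\varrho8\nu_k^2+(C_1-C)e_k^2\big).
\]
Take $C_1=C+1$.
\end{proof}

\begin{thm}[finite length of the secants]\label{thm:main}
Let Assumptions~\ref{ass:data}, \ref{ass:par} and~\ref{ass:reg} hold, with any number of blocks. The secants have finite length, that is, \eqref{eq:secants} holds, in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the sequence has power type and $\sum\eta_k^2/t_k<\infty$;
\item the sequence has power type, the step-sizes are constant, and the coupling graph at $x^\star$ is consistently ordered;
\item the sequence has exponential type and $\sum\eta_k^2<\infty$.
\end{enumerate}
In cases \textup{(a)} and \textup{(b)}, the sequence $t_k^\beta(x^k-x^\star)$ has finite length and a nonzero limit. In case \textup{(c)}, $t_k^{-1}\log r_k$ has a finite negative limit. In particular, if $\sum\eta_k^2<\infty$, then \eqref{eq:secants} holds unless the convergence is superexponential.
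\end{thm}

\begin{proof}
By Proposition~\ref{prop:descent}, $V_k$ eventually decreases strictly to a finite limit $a$, and $\Delta_k\nu_k^2\to0$. Thus $W_k\to a$, so $a$ does not depend on $\omega$. Apply Lemma~\ref{lem:loj} to $W$ and $a$, and decrease $\omega$ so that $R_k^p=O(e_k)$ for the exponent $p$ it provides.

Define $\chi_0(t)=1/e_j$ for $t\in(\Gamma_j,\Gamma_{j-1}]$. This function is nonincreasing because $e_j$ decreases. It is integrable near $0$, since $\int_0^{\Gamma_k}\chi_0=\sum_{j>k}\Delta_je_j<\infty$.

Put $v_k=V_k-a>0$ and $a_k=\nu_k+e_k$, with $k$ large. One of the three summands of $v_k$ is at least $v_k/3$.
\begin{itemize}
\item If it is $W_k-a$, then Lemma~\ref{lem:loj} and \eqref{eq:rescaled} give $v_k^\theta\le Ca_k$.
\item If it is the term containing $u^k$, then $v_k^{1/2}\le Ca_k$.
\item If it is $C_1\Gamma_k$, then $\chi_0(v_k/(3C_1))\ge1/e_k\ge1/a_k$.
\end{itemize}
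Hence Lemma~\ref{lem:sum} applies to $v_k$ with $\chi(t)=Ct^{-\theta}+\chi_0(t/(3C_1))$. It gives
\[
\sum_k\|y^k-y^{k-1}\|\le\sum_k\Delta_ka_k<\infty .
\]
Since $\|y^k\|\asymp1$, the limit $v$ of $y^k$ is nonzero. The secants are $y^k/\|y^k\|$, and normalization is Lipschitz near $v$. This proves \eqref{eq:secants}.

In cases (a) and (b), $y^k=t_k^\beta(x^k-x^\star)$. In case (c), \eqref{eq:scale} gives $t_k^{-1}\log R_k\to-\lambda(v)$, and this limit is negative by the definition of exponential type.
\end{proof}

\subsection{Sharpness of the conditions}
Each of the three conditions is necessary, already for the Euclidean kernel without inertia.

\begin{thm}[spiralling sequences]\label{thm:sharp}
Let $\mathcal G$ be a graph on $\{1,\dots,N\}$ that is not consistently ordered, and let $(\eta_k)$ satisfy Assumption~\ref{ass:par}\textup{(i)}. Take $n_i=2$, $h_i=\frac12\|\cdot\|^2$, $\gamma_i^k=\eta_k$ and $\alpha_i^k=0$.
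\begin{enumerate}
\item If $\sum\eta_k^2/t_k=\infty$, in particular if $\eta_k$ is constant, there is a convex quartic problem with a BIBPA sequence of power type whose secants accumulate on a whole circle.
\item If $\sum\eta_k^2=\infty$, there is a strongly convex quadratic problem with a BIBPA sequence of exponential type whose secants do not converge.
\end{enumerate}
Both problems have coupling graph $\mathcal G$ and satisfy Assumptions~\ref{ass:data}--\ref{ass:reg}. If $\mathcal G$ is connected, the conclusions hold for a nonempty open set of initial points.
\end{thm}

\begin{proof}
\emph{Construction.} There is a cycle $i_1,\dots,i_q,i_{q+1}=i_1$ with unequal numbers of ascents and descents. We may assume that $\mathcal G$ is connected, since in the construction below the blocks of other components stay at $0$ if started there.

Identify each block with $\mathbb C$. Let $J$ be the Hermitian matrix with $J_{i_ji_{j+1}}=\mathrm i$, $J_{i_{j+1}i_j}=-\mathrm i$, and all other entries zero. Then $J\one=0$, where $\one=(1,\dots,1)$. Let $Q$ be the graph Laplacian of $\mathcal G$ plus $\epsilon J$. For small $\epsilon>0$, we have $Q\one=0$ and $Q$ is positive definite on $\one^\perp$. By the choice of the cycle,
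\[
\mu=\tfrac1N\one^*Q_-\one\quad\text{satisfies}\quad\Imag\mu\ne0 .
\]
Take $f(x)=\frac12x^*Qx$ and $g_i(z)=|z|^m/m$, with $m=4$ in (i) and $m=2$ in (ii).

Multiplying $\Phi$ by a constant has the same effect as multiplying all $\eta_k$ by it. We may thus assume that $\eta_1$ is as small as we like; then \eqref{eq:par} holds. By \eqref{eq:block}, $\Phi(x^k)$ is nonincreasing. So the iterates are bounded, and they are uniformly small if $x^0$ is small. By Theorem~\ref{thm:global} they converge to the only critical point, $0$. With $g=\sum_i g_i$, the iteration reads
\begin{equation}\label{eq:ex}
(I+\eta_kQ_-)d^k=-\eta_k\big(Qx^{k-1}+\nabla g(x^k)\big).
\end{equation}
Write $x^k=z_k\one+p^k$ with $p^k\perp\one$, and put $\rho_k=\|p^k\|/|z_k|$. The constants in the one-step estimates below depend only on $Q$, provided $\eta_1$ and $x^0$ are small.

(i) Equation \eqref{eq:ex} gives $x^k=(I-\eta_kQ)x^{k-1}+O(\eta_k^2\|p^{k-1}\|+\eta_kr_{k-1}^3)$. As long as $\rho_{k-1}\le1$, it follows that
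\[
\frac{z_k}{z_{k-1}}=1+O(\eta_k^2\rho_{k-1}+\eta_k|z_{k-1}|^2),\qquad
\rho_k\le(1-c\eta_k)\rho_{k-1}+C\eta_k|z_{k-1}|^2 .
\]
Let $K=2C/c$. If $\rho_{k-1}\le K|z_{k-1}|^2$, then
\[
\rho_k\le K(1-c\eta_k/2)|z_{k-1}|^2\le K|z_k|^2 .
\]
Start from any small $x^0$ with $\|p^0\|<K|z_0|^3$. Then $p^k=O(|z_k|^3)$ and $|z_k|^{-2}-|z_{k-1}|^{-2}=O(\eta_k)$ for all $k$. Hence $r_k^{-2}=O(t_k)$, so the sequence has power type with $\ell\ge4$. Since $E_k\ge\Phi(x^k)\ge cr_k^4$, we have $\ell=4$ and $|z_k|^2\asymp1/t_k$.

Now set
\[
Z_k=\tfrac1N\one^*(I+\eta_kQ_-)x^k=(1+\eta_k\mu)z_k+O(|z_k|^3).
\]
Multiplying \eqref{eq:ex} by $\one^*/N$ gives
\[
Z_{k-1}-Z_k=\eta_k|z_k|^2z_k+O\big(\eta_k|z_k|^5+(\eta_{k-1}-\eta_k)|z_k|\big).
\]
Divide by $Z_k$ and take the imaginary part of the logarithm:
\[
\arg\frac{Z_k}{Z_{k-1}}=\frac{\Imag\mu}{|1+\eta_k\mu|^2}\,\eta_k^2|z_k|^2+O\big(\eta_k|z_k|^4+\eta_{k-1}-\eta_k\big).
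\]
The error is summable, because $\sum\eta_k/t_k^2<\infty$. The main term has a fixed sign and the order $\eta_k^2/t_k$. So the accumulated argument of $Z_k$ diverges, with increments tending to $0$. Since $Z_k/z_k\to1+\eta\mu\neq0$ and $\rho_k\to0$, the secants accumulate at every point $e^{\mathrm i\phi}\one/\sqrt N$.

(ii) Now \eqref{eq:ex} gives $x^k=(I-\eta_k(I+Q))x^{k-1}+O(\eta_k^2r_{k-1})$. As long as $\rho_{k-1}\le1$, we get
\[
\rho_k\le(1-c\eta_k)\rho_{k-1}+C\eta_k^2 .
\]
Start with $\rho_0<C\eta_1/c$. This bound then persists, and $d^k=-\eta_kz_k(\one+O(\eta_1))$. Multiplying \eqref{eq:ex} by $\one^*/N$ yields
\[
z_{k-1}/z_k=1+\eta_k-\eta_k^2(\mu+O(\eta_1)).
\]
Thus $-\log|z_k|\asymp t_k$, so the type is exponential. Moreover, $\arg(z_k/z_{k-1})=\eta_k^2(\Imag\mu+O(\eta_1))$. These small increments have a fixed sign and an infinite sum, so $z_k/|z_k|$ does not converge. As $\rho_k$ is bounded, neither do the secants.
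\end{proof}

\begin{rem}[the remaining restrictions]
The superexponential type must be excluded from Theorem~\ref{thm:main}. Take $n=1$, $f=0$, $g(z)=\frac23|z|^{3/2}$, the Euclidean kernel, $\gamma^k=\eta_k$, $\alpha\in(0,\frac12)$ and $x^0\ne0$. Then $x^k\to0$ and
\[
x^k+\eta_k\operatorname{sgn}(x^k)|x^k|^{1/2}=(1+\alpha)x^{k-1}-\alpha x^{k-2}.
\]
Two consecutive zeros would force $x^0=0$. Suppose that $x^k\ge0$ eventually. Then eventually $x^k\ge\frac\alpha{1+\alpha}x^{k-1}>0$, and $b_k=x^k-\alpha x^{k-1}$ decreases to $0$ with $b_{k-1}-b_k=\eta_k\sqrt{x^k}\ge c\eta_k\sqrt{b_{k-1}}$. So $\sqrt{b_{k-1}}-\sqrt{b_k}\ge c\eta_k$, contradicting $t_k\to\infty$. By symmetry, the sign changes infinitely often.

Some restriction on the ratios $\kappa_i^k$ is also needed. For two scalar blocks with $f=0$, $g_i(z)=z^4/4$, no inertia and a positive initial point, one has $(x_i^k)^{-2}\sim2\sum_{j\le k}\gamma_i^j$. The secants converge only if the ratio of these two sums does.
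\end{rem}

\section{Application to symmetric nonnegative matrix tri-factorization}\label{sec:nmf}

Given a symmetric $X\in\R^{m\times m}$, the problem is to minimize $f(U,V)=\frac12\|X-UVU^\top\|_F^2$ over entrywise nonnegative $U\in\R^{m\times r}$ and $V\in\R^{r\times r}$. The kernels proposed in \cite{AHGP} are
\begin{align*}
h_U&=\tfrac{a_1}4\|V\|_F^2\|U\|_F^4+\tfrac{b_1}2(\|X\|_F\|V\|_F+\varepsilon_1)\|U\|_F^2,\\
h_V&=\tfrac{a_2}2(\|U\|_F^4+\varepsilon_2)\|V\|_F^2,
\end{align*}
with positive parameters. We allow any partition of the entries of $U$ and of $V$ into blocks, for instance by columns. Blocks of $U$ use $h_U$, with $\sigma_i=b_1\varepsilon_1$ and $L_i=\max\{6/a_1,2/b_1\}$. Blocks of $V$ use $h_V$, with $\sigma_i=a_2\varepsilon_2$ and $L_i=1/a_2$.

\begin{cor}[limit directions for tri-factorization]
Let $(\eta_k)$ satisfy Assumption~\ref{ass:par}\textup{(i)}, and take constant $\alpha_i$ and $\gamma_i^k=\kappa_i\eta_k$ with $0<\gamma_i^1<(\sigma_i-2|\alpha_i|)/(\sigma_iL_i)$. Every bounded BIBPA sequence converges to a critical point $(U^\star,V^\star)$.
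\begin{enumerate}
\item Suppose that $\sum\eta_k^2/t_k<\infty$, or that $\eta_k$ is constant and the blocks are $U$ and $V$. Then either the error is $O(e^{-ct_k})$, or \eqref{eq:secants} holds and
\[
(U^k,V^k)=(U^\star,V^\star)+t_k^{-\beta}\big((\bar U,\bar V)+o(1)\big)
\]
for a rational $\beta>0$ and some $(\bar U,\bar V)\ne0$.
\item If $\sum\eta_k^2<\infty$, then \eqref{eq:secants} holds unless the convergence is superexponential.
\end{enumerate}
\end{cor}

\begin{proof}
The second derivative of $f$ with respect to $U$ in a direction $Z$ is
\[
\|ZVU^\top+UVZ^\top\|_F^2+2\ip{UVU^\top-X}{ZVZ^\top}\le\big(6\|U\|_F^2\|V\|_F^2+2\|X\|_F\|V\|_F\big)\|Z\|_F^2 .
\]
That of $h_U$ is at least $\big(a_1\|U\|_F^2\|V\|_F^2+b_1(\|X\|_F\|V\|_F+\varepsilon_1)\big)\|Z\|_F^2$. With respect to $V$, the second derivatives of $f$ and $h_V$ are $\|UZU^\top\|_F^2\le\|U\|_F^4\|Z\|_F^2$ and $a_2(\|U\|_F^4+\varepsilon_2)\|Z\|_F^2$. Restricting $Z$ to a block gives Assumption~\ref{ass:data}(iii).

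The block gradients and block Hessians of the kernels are locally Lipschitz, and $f$ is a polynomial. Each $g_i$ is the indicator of an orthant, so it is semialgebraic and continuous on its domain. A graph on two vertices is consistently ordered. Apply Theorem~\ref{thm:global}, Proposition~\ref{prop:types} and Theorem~\ref{thm:main} with $\mathbb K=\mathbb Q$.
\end{proof}

\section{Final remarks}\label{sec:final}

Whether BIBPA approaches its limit from a definite direction depends on the asymmetry of the cyclic sweep. A consistent ordering lets that asymmetry be absorbed into weights on the nonsmooth terms. For every other ordering, it is harmless for all problems exactly when $\sum\eta_k^2/t_k<\infty$ in the power regime, and exactly when $\sum\eta_k^2<\infty$ in the exponential regime.

The stronger conclusion requires Assumption~\ref{ass:reg}, which the finite length theorem of \cite{AHGP} does not. As in that theorem, the iterates are assumed to remain in a compact subset of the interior of the kernels' domain. We have not settled the case of consistently ordered problems with nonconstant step-sizes that violate the summability conditions.

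\begin{thebibliography}{99}

\bibitem{AHGP} M. Ahookhosh, L.T.K. Hien, N. Gillis and P. Patrinos, A block inertial Bregman proximal algorithm for nonsmooth nonconvex problems with application to symmetric nonnegative matrix tri-factorization, \emph{J. Optim. Theory Appl.} 190 (2021); arXiv:2003.03963.

\bibitem{ABS} H. Attouch, J. Bolte and B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013).

\bibitem{Auch} G. Auchmuty, Unconstrained variational principles for eigenvalues of real symmetric matrices, \emph{SIAM J. Math. Anal.} 20 (1989).

\bibitem{BBMS} P. B\'egout, J. Bolte, T. Mariotti and F. Silva, Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent, arXiv:2604.11213.

\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014).

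\bibitem{CFS} H. Chen, J. Fan and A.M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.

\bibitem{CS} H. Chen and A.M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035.

\bibitem{CH} B. Choi and P.-K. Hung, Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.

\bibitem{DK} D. D'Acunto and K. Kurdyka, Bounding the length of gradient trajectories, \emph{Ann. Polon. Math.} 127 (2021).

\bibitem{DD} A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, \emph{Ann. Inst. Fourier} 67 (2017).

\bibitem{DHL} A. Daniilidis, M. Haddou and O. Ley, A convex function satisfying the {\L}ojasiewicz inequality but failing the gradient conjecture both at zero and infinity, \emph{Bull. Lond. Math. Soc.} 54 (2022).

\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).

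\bibitem{FGP} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for Kurdyka--{\L}ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.} 165 (2015).

\bibitem{GK} Y. Giga and R.V. Kohn, Asymptotically self-similar blow-up of semilinear heat equations, \emph{Comm. Pure Appl. Math.} 38 (1985).

\bibitem{BMME} L.T.K. Hien, D.N. Phan, N. Gillis, M. Ahookhosh and P. Patrinos, Block Bregman majorization minimization with extrapolation, \emph{SIAM J. Math. Data Sci.} 4 (2022).

\bibitem{HT} S.-Z. Huang and P. Tak\'a\v{c}, Convergence in gradient-like systems which are asymptotically autonomous and analytic, \emph{Nonlinear Anal.} 46 (2001).

\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, \emph{Ann. of Math.} 152 (2000).

\bibitem{KP} K. Kurdyka and A. Parusi\'nski, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, \emph{Adv. Stud. Pure Math.} 43 (2006).

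\bibitem{Miller} C. Miller, Exponentiation is hard to avoid, \emph{Proc. Amer. Math. Soc.} 122 (1994).

\bibitem{OSW} H. Ochiai, Y. Sekiguchi and H. Waki, Exact convergence rates of alternating projections for nontransversal intersections, arXiv:2108.06026.

\bibitem{Young} D. Young, Iterative methods for solving partial difference equations of elliptic type, \emph{Trans. Amer. Math. Soc.} 76 (1954).

\bibitem{NO1} \emph{Non-oscillation of real analytic gradient trajectories}, preprint, arXiv:2612.21513.

\bibitem{NO2} \emph{Non-oscillation of gradient trajectories for definable potentials}, preprint, arXiv:2612.33902.

\end{thebibliography}

\end{document}
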